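\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of the Optimality of\\ Powell's Initial Interpolation Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Ragonneau and Zhang, according to which Powell's default set of $2n+1$ interpolation points has the least possible constant of well-poisedness in an $\ell_p$-norm ball, for an explicit range of $p$.
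The proof deletes the mixed terms of an interpolant and applies H\"older's inequality once.
It covers the whole range of $p$.
We also show that this range cannot be enlarged.
\end{abstract}

\paragraph*{Mathematics Subject Classification (2010)} 90C56 $\cdot$ 41A10 $\cdot$ 65K05

\section{Introduction}

Many derivative-free optimization methods minimize a function $f\colon\R^n\to\R$ with the help of quadratic models that interpolate $f$ on a finite set.
The geometry of this set affects the quality of the models, and is commonly measured by the size of its Lagrange polynomials~\cite{CSV}.
In the absence of constraints, NEWUOA~\cite{P06}, BOBYQA~\cite{P09}, and COBYQA~\cite{R} begin by default with the same $2n+1$ points, namely the starting point and its two neighbours at distance $\Delta$ along each coordinate axis.

Ragonneau and Zhang~\cite[Theorem~3.2]{RZ} proved that this set is optimal in the $\ell_p$-norm ball of radius $\Delta$ around the starting point if $n\le 2$ or $1\le p\le 2\log n/\log(n/2)$; see also~\cite[\S~2.5]{R}.
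Their proof, the only one known to us, first evaluates the constant of well-poisedness for every $p$.
To do so, it verifies formulae for the Lagrange polynomials of a family of sets (Lemma~3.1 of~\cite{RZ}), identifies the polynomial with the largest maximum (Lemma~3.2), finds the best constant between two $\ell_p$-norms (Lemma~3.3), and computes that maximum (Proposition~3.2).

This paper proves the same theorem without solving any maximization problem.
We write down the interpolant of an arbitrary function, which gives the poisedness of the set and all its Lagrange polynomials at once.
These polynomials are visibly bounded by one wherever $\norm{x}_\infty\le\Delta$ and $\norm{x}_2\le\sqrt2\,\Delta$, and the assumption on $p$ places the ball inside this region.

The original proof is already elementary, and we keep several of its ingredients.
The formulae for the Lagrange polynomials are due to Powell~\cite[\S~3]{P06}.
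The observation that the data fix the diagonal of the Hessian, the use of H\"older's inequality, and the lower bound for competing sets all appear in~\cite{RZ}.
Interpolation on this set by quadratics with diagonal Hessians amounts to classical central differencing; see Coope and Tappenden~\cite[\S~3.1]{CT}, and Chen, Hare, and Roberts~\cite[\S~4]{CHR} for general symmetric sets.
Our proofs do not rely on any result from these works.

Section~\ref{sec:def} recalls the definitions.
Section~\ref{sec:main} proves the theorem, and afterwards answers the three questions raised in~\cite[\S~3.2.4]{RZ}.
Section~\ref{sec:end} summarizes the results.

\section{Well-poisedness in the minimum Frobenius norm sense}
\label{sec:def}

Let $\mathcal{Q}_n$ be the space of polynomials on $\R^n$ of degree at most two.
Given a finite set $\Y\subseteq\R^n$ and a real-valued function $f$, consider the problem
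\begin{equation}
    \label{eq:mfn}
    \min_{Q\in\mathcal{Q}_n}\ \norm{\nabla^2Q}_\F
    \quad\text{s.t.}\quad Q(y)=f(y),\quad y\in\Y,
\end{equation}
where $\norm{\cdot}_\F$ is the Frobenius norm.
We use the terminology of~\cite[Chapter~5]{CSV} and~\cite[\S~2]{RZ}.

\begin{definition}[Poisedness and Lagrange polynomials]
We call $\Y$ \emph{poised} if~\eqref{eq:mfn} has exactly one solution for every $f$.
In this case, the \emph{Lagrange polynomial} $L_y$ of $y\in\Y$ is the solution for the data equal to $1$ at $y$ and to $0$ on the rest of $\Y$.
\end{definition}

\begin{definition}[$\Lambda$-poisedness]
A poised set $\Y$ is \emph{$\Lambda$-poised} in a nonempty compact set $\C\subseteq\R^n$ if $\abs{L_y(x)}\le\Lambda$ for all $y\in\Y$ and $x\in\C$.
The least such $\Lambda$ is the \emph{constant of well-poisedness} of $\Y$ in $\C$.
\end{definition}

A change of variables $x\mapsto\rho Ux$, with $\rho>0$ and $U$ orthogonal, only multiplies the objective function of~\eqref{eq:mfn} by a positive constant.
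It therefore preserves poisedness and carries Lagrange polynomials to Lagrange polynomials.

\section{Optimality of Powell's set}
\label{sec:main}

\subsection{Description of the set and its Lagrange polynomials}

With the starting point at the origin, Powell's default set is
\[
    \Y^0=\{0,\ \pm\Delta e_1,\ \dots,\ \pm\Delta e_n\},
\]
where $\Delta>0$ and $e_1,\dots,e_n$ are the coordinate vectors.
For $p\in[1,\infty]$, let $\Lambda_p$ be its constant of well-poisedness in $\B_p(\Delta)=\{x\in\R^n:\norm{x}_p\le\Delta\}$.
By scaling, we may and do take $\Delta=1$ from now on.
A \emph{mixed term} is a nonzero multiple of $x_jx_k$ with $j\ne k$.

\begin{lemma}
\label{lem:model}
For $\Y=\Y^0$ and any $f$, the unique solution of~\eqref{eq:mfn} is
\begin{equation}
    \label{eq:model}
    \hat f(x)=f(0)\,\bigl(1-\norm{x}_2^2\bigr)
    +\sum_{y\in\Y^0\setminus\{0\}}f(y)\,\frac{y^\T x\,(1+y^\T x)}{2}.
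\end{equation}
Thus $\Y^0$ is poised, and $L_y$ is the coefficient of $f(y)$ in~\eqref{eq:model}.
\end{lemma}

\begin{proof}
Mixed terms vanish on $\Y^0$.
Hence a polynomial
\[
    Q(x)=c+\sum_{j=1}^n\bigl(a_jx_j^2+b_jx_j\bigr)+\text{mixed terms}
\]
interpolates $f$ if and only if $c=f(0)$ and $a_j\pm b_j=f(\pm e_j)-f(0)$ for all $j$.
Solving for $a_j$ and $b_j$, we see that this means $Q=\hat f+\text{mixed terms}$.
Since $\nabla^2\hat f$ is diagonal and mixed terms only create off-diagonal entries, $\norm{\nabla^2Q}_\F$ is least exactly when there are no mixed terms.
\end{proof}

\subsection{The optimality theorem}

We can now prove the theorem.
Its assumption, that $n\le2$ or $p\le2\log n/\log(n/2)$, is equivalent to $\log(n/2)\le(2/p)\log n$, with $2/\infty=0$.
In other words, it reads
\begin{equation}
    \label{eq:range}
    n^{1-2/p}\le2.
\end{equation}

\begin{theorem}[Ragonneau and Zhang~{\cite[Theorem~3.2]{RZ}}]
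\label{thm:main}
Let $p\in[1,\infty]$, and suppose that $n\le2$ or $p\le2\log n/\log(n/2)$.
Then $\Lambda\ge\Lambda_p$ whenever some interpolation set containing $0$ is $\Lambda$-poised in $\B_p(\Delta)$.
\end{theorem}

\begin{proof}
Let $\norm{x}_p\le1$.
For $y=\pm e_j$, we have $\abs{y^\T x}=\abs{x_j}\le1$, so $\abs{L_y(x)}\le1$ by~\eqref{eq:model}.
Moreover, $\norm{x}_2^2\le1$ if $p\le2$, while $\norm{x}_2^2\le n^{1-2/p}\le2$ if $p>2$, by H\"older's inequality and~\eqref{eq:range}.
Thus $L_0(x)=1-\norm{x}_2^2\in[-1,1]$ as well, and $\Lambda_p\le1$.
Finally, $\Lambda\ge1$, since one Lagrange polynomial of the competing set equals $1$ at the point $0\in\B_p(1)$.
\end{proof}

\subsection{Remarks and answers to open questions}

The proof of Theorem~\ref{thm:main} is complete, and does not depend on what follows.
We now use the same formula to treat the values of $p$ that violate~\eqref{eq:range}.
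Put $\kappa=n^{1-2/p}$.
If $\kappa>2$, then $n\ge3$ and $p>2$.
In this case $\norm{x}_2^2\le\kappa$ on $\B_p(1)$, with equality at the $2^n$ points
\begin{equation}
    \label{eq:corners}
    n^{-1/p}(\pm1,\dots,\pm1),
\end{equation}
so that~\eqref{eq:model} gives $\Lambda_p=\kappa-1>1$, in agreement with~\cite[Proposition~3.2]{RZ}.

Powell also defined initial sets of $m\ne2n+1$ points~\cite[\S~3]{P06}.
They are obtained from $\Y^0$ by dropping some of the points $-e_j$ if $m<2n+1$, and by adding points if $m>2n+1$.
Ragonneau and Zhang asked, for each of these two families, whether $m=2n+1$ is best for all $p$.
Both answers are positive.

\begin{proposition}
Let $p\in[1,\infty]$, and let $\Y$ be $\Lambda$-poised in $\B_p(1)$.
If either $\Y\supseteq\Y^0$ or $\{0,e_1,\dots,e_n\}\subseteq\Y\subseteq\Y^0$, then $\Lambda\ge\Lambda_p$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, we may assume that $\kappa>2$.
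Let $L$ be the Lagrange polynomial of $0$ for $\Y$.
It suffices to show that $L\le1-\kappa$ at one of the points~\eqref{eq:corners}.

If $\Y\supseteq\Y^0$, then $L(x)=1-\norm{x}_2^2+\text{mixed terms}$, by the proof of Lemma~\ref{lem:model}.
Each mixed term has mean zero over the points~\eqref{eq:corners}, so $L$ has mean $1-\kappa$ over them.

Otherwise, $\Y=\Y^0\setminus\{-e_j:j\in J\}$ for some index set $J$.
As in~\cite[Lemma~3.1]{RZ},
\[
    L(x)=1-\sum_{j\notin J}x_j^2-\sum_{j\in J}x_j.
\]
Indeed, this polynomial takes the required values, and each nonzero entry of its Hessian is forced by the three values on an axis.
At $x=n^{-1/p}(1,\dots,1)$, we have $x_j\ge x_j^2$ for all $j$, and hence $L(x)\le1-\kappa$.
\end{proof}

Their third question is whether any set containing the origin can have a smaller constant than $\Y^0$.
This happens as soon as~\eqref{eq:range} fails, even if the competitor must lie in the ball and have the same number of points.

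\begin{proposition}
If $\kappa>2$, then some set of $2n+1$ points of $\B_p(1)$, containing $0$, is $\Lambda$-poised in $\B_p(1)$ with $\Lambda<\Lambda_p$.
\end{proposition}

\begin{proof}
Let $u_1,\dots,u_n$ be the images of $e_1,\dots,e_n$ under the rotation by a small angle $\theta>0$ in a fixed two-dimensional subspace containing $(1,\dots,1)$.
No $e_j$ is orthogonal to this subspace, so $u_j$ is close to $e_j$ but different from it.
Thus $u_j$ has at least two nonzero entries, and $\norm{u_j}_p<\norm{u_j}_2=1$ because $p>2$.
Let $r=\max_j\norm{u_j}_p<1$.
The set $\{0,\pm u_1/r,\dots,\pm u_n/r\}$ lies in $\B_p(1)$.
Being a rotated and scaled copy of $\Y^0$, it is poised, and its Lagrange polynomials are
\[
    1-r^2\norm{x}_2^2
    \qquad\text{and}\qquad
    \frac{t(1+t)}{2}\quad\text{with } t=\pm r\,u_j^\T x.
\]
On $\B_p(1)$, the absolute value of the first is at most $\max\{1,r^2\kappa-1\}<\kappa-1$.
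For the others, $\abs{t}\le\norm{u_j}_1$ and $\norm{u_j}_1\ge1$, so their absolute values are at most $\max_j\norm{u_j}_1^2$.
This bound tends to $1$ as $\theta\to0$, and is therefore less than $\kappa-1=\Lambda_p$ for small $\theta$.
\end{proof}

For general $n$ and $\kappa>2$, we have not determined the least constant attainable by $2n+1$ points of the ball that include its centre.

\section{Conclusion}
\label{sec:end}

We have derived the theorem of Ragonneau and Zhang from two facts.
Mixed terms vanish on Powell's set, so the minimum Frobenius norm interpolant has none; and condition~\eqref{eq:range} keeps the unit $\ell_p$-norm ball within Euclidean distance $\sqrt2$ of the origin.
The same condition is also necessary for optimality, although $2n+1$ remains the best number of points within Powell's construction for every $p$.

\end{document}
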